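# Which Winners Can Be Tracked? An Arrow-Type Classification of Regret Rates in Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits have many competing notions of regret, which have mostly been analyzed one at a time. Saha and Gupta obtained bandit-type dynamic regret rates for one of them and proposed their method as a blackbox for others. We determine how far any such method can go.

Our main theorem covers every real-analytic regret notion on $K\ge4$ arms that dominates the usual regret on utility-based preferences. If the notion satisfies a cardinal form of Arrow's *independence of irrelevant alternatives*, its minimax dynamic regret is $\tilde\Theta(\sqrt{ST})$ with $S$ stationary segments and $\tilde\Theta(V^{1/3}T^{2/3})$ with variation $V$. Otherwise the rates are $\tilde\Theta(S^{1/3}T^{2/3})$ and $\tilde\Theta(V^{1/4}T^{3/4})$. Thus von Neumann winners of entrywise transformed preferences are essentially the only ones that can be tracked at the bandit rates.

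We also show that every semialgebraic single-winner voting rule with at least three possible winners has the slower rates. For set-valued tournament rules we find an infinite hierarchy of stationary rates $T^{2/3},T^{4/7},T^{8/15},\dots$, indexed by a combinatorial depth. Finally, under adversarial preferences, sublinear regret is possible only for notions that are linear in the preference matrix.

## 1 Introduction

In a dueling bandit problem, a learner repeatedly compares two of $K$ arms and observes which one wins [2]. Pairwise preferences can be cyclic, so there is no canonical best arm. The literature uses Condorcet, von Neumann, Borda and Copeland winners, as well as tournament solutions such as the top cycle [4–7]. The same choice arises in learning from human feedback, between maximizing a score [23] and seeking an equilibrium [24].

Saha and Gupta [1] introduced dynamic regret for this problem. When regret is the margin by which a benchmark beats the played arms, they obtain the rate $\sqrt{SKT}$ of ordinary switching bandits. They also adapt their algorithm to Borda regret, which costs $T^{2/3}$ even against a fixed benchmark [5]. The choice of winner therefore affects the learning rate, and two examples do not reveal the general law.

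**Q.1:** *Which notions of winner can be tracked at the bandit rates, and what do the others cost?*

Both notions in [1] also admit sublinear static regret when preferences change arbitrarily. This raises a second question.

**Q.2:** *Which notions can be learned at all under adversarial preferences?*

We call a notion *easy* or *hard* if its minimax rates, up to logarithms, are those in the corresponding row below.

| | Stationary | $S$ segments | Variation $V$ |
|---|---|---|---|
| **Easy** | $\sqrt T$ | $\sqrt{ST}$ | $V^{1/3}T^{2/3}$ |
| **Hard** | $T^{2/3}$ | $S^{1/3}T^{2/3}$ | $V^{1/4}T^{3/4}$ |

**Problem definition (informal).** We keep the protocol of [1] and let the regret function vary. A *regret notion* specifies the regret $r_A(j,i)$ of playing arm $i$, relative to benchmark $j$, when the preference matrix is $A$. It may depend nonlinearly on all of $A$.

**Contributions.**

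- Our main result (Theorem 4.3) is a dichotomy for analytic notions that dominate the usual regret on utility-based preferences. Such a notion is easy if $r_A(j,i)$ depends only on the duel between $j$ and $i$, up to a factor common to all pairs. Otherwise it is hard. In particular, all such notions that rank arms by a score are hard.
- Every semialgebraic single-winner rule with at least three possible winners is hard (Theorem 5.1). This includes Copeland, minimax, Kemeny, ranked pairs and Schulze, with fixed tie-breaking.
- For set-valued tournament rules, the stationary rate is governed by the depth of an elimination game, and every finite depth occurs (Theorem 5.2). The top cycle and the uncovered set are easy. The Copeland set is hard for $K\ge9$.
- We answer Q.2 without any smoothness assumption (Theorem 6.1). Among notions that treat the arms symmetrically, the learnable ones are exactly the linear combinations of the two studied in [1].

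### 1.1 Related Works

Non-stationary dueling bandits have been studied for Condorcet regret [8, 9] and for Borda and weighted Borda regret [10]. The closest work is that of Suk and Agarwal [10], who establish the hard rates for Borda regret and place the two criteria in one framework. These papers adapt to unknown non-stationarity and track the dependence on $K$. We fix $K$ and assume the non-stationarity budget is known, but classify whole spaces of notions. Ramamohan, Rajkumar and Agarwal [7] give gap-dependent bounds for several tournament solutions, whereas our rates are worst-case.

The exponents $1/2$ and $2/3$ also appear in the classification of finite and linear partial monitoring [12, 13]. Our basic lower bound uses the same mechanism, namely that a necessary observation is expensive. Those classifications assume losses linear in the unknown parameter and in the action distribution, and ours need be neither. Our main step is to identify all the notions that avoid this mechanism. Lattimore [14] shows that general partial monitoring admits every exponent in $[1/2,1]$, and exhibits the exponent $4/7$ for Rustichini's regret. The exponents in Theorem 5.2 are those of batched bandits [22], although our learner has no batch constraint.

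In social choice, von Neumann winners are called maximal lotteries [16]. They have been characterized through consistency [17] and through Arrow's independence axiom [15, 18]. Here independence is a conclusion, forced by the learning rate.

Our upper bounds use known tools: estimation-to-decisions [19], fixed share [20], inverse gap weighting [21], and the sampling distribution of Saha and Krishnamurthy [11].

## 2 Problem Formulation

**Notations.** Fix $K\ge3$ and $\rho\in(0,1]$. Let $\mathcal M$ be the cube of skew-symmetric $K\times K$ matrices with $\|A\|:=\max_{a,b}|A_{ab}|\le\rho$. Its coordinates are indexed by *pairs* $e=\{a,b\}$, $a<b$. We write $A_e=A_{ab}$, $E_e$ for the coordinate direction, and $\partial_e$ for the corresponding derivative. The $i$-th basis vector of $\mathbb R^K$ is $\mathbf 1_i$. Constants $c,C>0$ may change from line to line and depend only on $K$, $\rho$ and the regret notion.

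**Setting.** An oblivious adversary chooses $A_1,\dots,A_T\in\mathcal M$. In round $t$ the learner chooses a distribution $\mu_t$ on $[K]^2$, draws a duel $(a_t,b_t)\sim\mu_t$, and observes $y_t\in\{\pm1\}$ with mean $A_t(a_t,b_t)$. Thus $A_t=2P_t-1$ in the notation of [1]. Let $p_t$ be the average of the two marginals of $\mu_t$.

**Regret notions.** A *regret notion* is a bounded map $A\mapsto r_A$ from $\mathcal M$ to skew-symmetric matrices. The loss of a distribution $p$ over arms is

$$\ell(A,p)=\max_j\sum_i r_A(j,i)\,p_i .$$

We write $\ell(A,\mu)$ for the loss of the average marginal of $\mu$. The loss is convex in $p$, and its minimum is zero by the minimax theorem. Its zeros are the *winners* of $A$.

The choice $r_A=A$ is the main notion of [1], up to scale, and gives von Neumann winners. A *score notion* has $r_A(j,i)=s_j(A)-s_i(A)$. Borda regret is the case $s_j=\sum_kA_{jk}$.

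Let $A^u_{ab}=u_a-u_b$ be the utility-based matrices of [3]. We call $r$ **calibrated** if, for some $c>0$,

$$r_{A^u}(j,i)\ge c\,(u_j-u_i)\qquad\text{for all }u\in[0,\rho]^K,\ j\in\arg\max_k u_k,\ i\in[K].$$

So a calibrated notion charges at least a multiple of the ordinary bandit regret when utilities exist. We call $r$ **analytic** if it extends real-analytically to a neighborhood of $\mathcal M$.

We say that $r$ satisfies **independence of irrelevant alternatives (IIA)** if there are Lipschitz functions $\lambda$ and $\tau_{ab}$ such that

$$r_A(a,b)=\lambda(A)\,\tau_{ab}(A_{ab})\qquad\text{for all }A\in\mathcal M,\ a<b. \tag{1}$$

Wherever $\lambda>0$, the winners are then the von Neumann winners of the entrywise transformed matrix $\tau(A)$.

**Measures of Non-Stationarity.** A sequence has $S$ segments if it changes at most $S-1$ times. It has variation $V$ if $\sum_{t\ge2}\|A_t-A_{t-1}\|\le V$.

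**Objective (Static and Dynamic Regret).** Define

$$\mathrm{SR}_T=\max_j\sum_{t=1}^T(r_{A_t}p_t)_j,\qquad \mathrm{DR}_T=\sum_{t=1}^T\ell(A_t,p_t)\ \ge\ \mathrm{SR}_T .$$

Using the realized arms in $\mathrm{SR}_T$, as in [1], changes its expectation by $O(\sqrt T)$. For $r_A=A$, $\mathrm{DR}_T$ is the best-response regret of [11].

The table in Section 1 refers to the minimax value of $\mathbb E[\mathrm{SR}_T]$ in its first column and of $\mathbb E[\mathrm{DR}_T]$ in the other two. The learner knows $T$ and the relevant budget. Rates are stated for $1\le S,V\le cT$ with $c$ sufficiently small.

## 3 TRACK and Dynamic Regret

### 3.1 TRACK Algorithm

The algorithm maintains an estimate $B_t\in\mathcal M$ by running fixed share with squared loss on each pair (Appendix A.1). It can turn this estimate into a duel in two ways.

Let $I_\mu(A,B)=\mathbb E_{(a,b)\sim\mu}(A_{ab}-B_{ab})^2$. A *sampler* for $r$ assigns to each $B\in\mathcal M$ and $\gamma\ge1$ a distribution $\mu$ over duels such that

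$$\ell(A,\mu)\le C\big(1/\gamma+\gamma I_\mu(A,B)\big)\qquad\text{for all }A\in\mathcal M. \tag{2}$$

> **Algorithm 1: TRACK.** For $t=1,\dots,T$:
>
> 1. Compute $B_t$ from the outcomes recorded so far.
> 2. Choose a duel according to the mode.
>    - *Uniform mode, parameter $w$.* With probability $w$, draw the duel uniformly and set $z_t=1$. Otherwise draw both arms from a winner of $B_t$ and set $z_t=0$.
>    - *Sampler mode, parameter $\gamma$.* Draw the duel from the sampler at $(B_t,\gamma)$ and set $z_t=1$.
> 3. Observe $y_t$, and record it if $z_t=1$.

### 3.2 Analysis: Dynamic Regret Guarantee

**Lemma 3.1.** *Suppose $(A_t)$ is uniformly within $\eta$ of a sequence in $\mathcal M$ with $m$ segments. In either mode,*

$$\mathbb E\sum_t z_t\big(A_t(a_t,b_t)-B_t(a_t,b_t)\big)^2\le Cm\log T+2\eta^2\,\mathbb E\sum_tz_t .$$

**Lemma 3.2.** *Every notion satisfying IIA has a sampler.*

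**Theorem 3.3 (Upper bounds).**

*(a) For every Lipschitz notion, the uniform mode attains the hard rates.*

*(b) For every notion with a sampler, the sampler mode attains the easy rates.*

The proofs are in Appendix A.

## 4 Lower Bound and the Main Dichotomy

Learning is slow when the winner depends on a duel that involves a bad arm. Let $A_0$ be an interior point of $\mathcal M$, let $e$ be a pair, and put $A^\pm=A_0\pm\epsilon E_e$. We call $(A_0,e)$ a **costly pivot** if there are $k\in e$ and $c>0$ such that, for all small $\epsilon>0$ and all $p$,

$$\ell(A^+,p)\ge c\,p_k,\qquad \ell(A^+,p)+\ell(A^-,p)\ge c\,\epsilon. \tag{3}$$

**Lemma 4.1.**

*(a) Suppose $\ell(A^{\epsilon\mathbf 1_j},p)\ge c\epsilon(1-p_j)$ for $j=1,2$, all $p$ and all small $\epsilon>0$. Then the easy rates are lower bounds. This applies to every calibrated notion.*

*(b) If there is a costly pivot, the hard rates are lower bounds.*

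The central step is to find all analytic notions that have no costly pivot.

**Lemma 4.2 (Rigidity).** *Let $r$ be calibrated and analytic, with no costly pivot.*

*(a) We have $r_A(j,i)=A_{ji}\,h_{\{i,j\}}(A)$ for analytic functions $h_e$ with $h_e(0)>0$.*

*(b) If $K\ge4$, then $r$ satisfies IIA.*

The proof has two main ideas. When two arms tie for first place, only their own duel may break the tie, which gives (a). Part (a) forces the notion to reproduce small preference cycles, whose winners mix three arms. The mixing weights may depend only on the three duels in the cycle. With four arms these constraints overlap enough to force the factorization (1). Both lemmas are proved in Appendix B.

**Theorem 4.3 (Main dichotomy).** *Let $K\ge4$ and let $r$ be a calibrated analytic regret notion. If $r$ satisfies IIA, it is easy. Otherwise it is hard.*

*Proof.* Under IIA, combine Lemma 3.2, Theorem 3.3(b) and Lemma 4.1(a). Otherwise Lemma 4.2 gives a costly pivot, and Lemma 4.1(b) matches Theorem 3.3(a). ∎

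**Corollary 4.4.** *For $K\ge3$, every calibrated analytic score notion is hard.*

*Proof.* Without a costly pivot, Lemma 4.2(a) gives a matrix at which $r_A(1,2)$, $r_A(2,3)$ and $r_A(3,1)$ are all positive. For a score notion they sum to zero. So a costly pivot exists, and we conclude as above. ∎

**Remark 4.5.** The corollary covers $s_j=\sum_k\nu_k\Psi(A_{jk})$ for any distribution $\nu$ and any analytic $\Psi$ with $\Psi'>0$. These are the unregularized objectives of [23].

For $\rho<1$ it also covers the random-walk score $\pi$ of [25]. With $P=(1+A)/2$, this is the distribution satisfying $\pi_j=\sum_k\pi_kP_{jk}/\sum_kP_{kj}$. At $A^u$ with $u_j\ge u_i$, comparing numerators and denominators gives $\pi_j-\pi_i\ge(u_j-u_i)/(2K)$, so it is calibrated.

In contrast, for $\rho<1$ the log-odds notion $r_A(j,i)=\log(P_{ji}/P_{ij})$ is easy.

## 5 Dynamic Regret with Voting Rules

Many voting rules are not smooth and come with no regret function. Suppose closed sets $R_1,\dots,R_K$ cover $\mathcal M$, with arm $i$ winning on $R_i$. Define

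$$\mathrm{gap}_i(A)=\min_{A'\in R_i}\|A-A'\|,$$

with $\mathrm{gap}_i=1$ if $R_i$ is empty. This is the smallest change of preferences that would make $i$ a winner. The associated **margin notion** is the score notion with $s_i=-\mathrm{gap}_i$. It is Lipschitz and has $\ell(A,p)=\sum_ip_i\,\mathrm{gap}_i(A)$. Its lower bounds also apply to any score notion whose gaps are at least a constant multiple of these.

### 5.1 Single-Winner Rules

Consider a rule $\mathcal M\to[K]$ whose level sets are semialgebraic, that is, described by finitely many polynomial inequalities. Let $R_i$ be the closure of the interior of the set on which $i$ is chosen.

**Theorem 5.1 (Impossibility).** *If at least three of the sets $R_i$ are nonempty, the margin notion is hard.*

No symmetry, monotonicity or Condorcet consistency is assumed. The proof (Appendix C.1) shows that, without a costly pivot, whether arm $i$ wins can depend only on its own duels. It then shows that no rule with three possible winners has this property.

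### 5.2 Set-Valued Rules

A *tournament rule* $W$ assigns a nonempty set $W(G)\subseteq[K]$ to each orientation $G$ of all pairs. Let $R_i$ be the union of the closed orthants of $\mathcal M$ corresponding to tournaments $G$ with $i\in W(G)$. The rule is *Condorcet consistent* if $W(G)=\{j\}$ whenever $j$ beats every other arm in $G$.

We associate an elimination game with $W$. Each pair is *open*, *lost*, or *settled* with a fixed orientation. An arm is *viable* if, for every orientation of the lost pairs, some orientation of the open pairs makes it a winner. Initially all pairs are open. Stage $m=1,2,\dots$ proceeds as follows.

1. Nature settles any set of open pairs, with orientations of its choice.
2. Let $X_m$ be the set of viable arms.
3. Every open pair not contained in $X_m$ becomes lost.

The **depth** of $W$ is the least $d$ for which Nature can make $X_{d+1}$ empty, or $\infty$ if there is none. Since $X_1$ is never empty, the depth is at least one. Informally, a lost pair is one that has become too expensive to investigate further.

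**Theorem 5.2 (Hierarchy).** *Consider the margin notion of a tournament rule of depth $d$.*

*(a) If $d=\infty$, TRACK attains the easy rates. If the rule is also Condorcet consistent, the notion is easy.*

*(b) If $d<\infty$, the stationary minimax regret is $\tilde\Theta\big(T^{1/(2-2^{-d})}\big)$. If $d=1$, the notion is hard.*

*(c) Every finite depth $d$ occurs, with $K=2d+2$ arms.*

**Corollary 5.3.** *The top cycle, the minimal covering set, the bipartisan set and the uncovered set are easy. For $K\ge9$, the Copeland set is hard.*

The proofs are in Appendices C.2 and C.3.

## 6 Static Regret under Adversarial Preferences

We now allow arbitrary sequences $(A_t)$ and drop all smoothness assumptions on $r$.

**Theorem 6.1 (Adversarial trichotomy).** *For a calibrated notion $r$, the minimax value of $\mathbb E[\mathrm{SR}_T]$ over all sequences is*

1. *$\tilde\Theta(\sqrt T)$, if $r_A(j,i)=c_{\{i,j\}}A_{ji}$ for positive constants $c_e$;*
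2. *$\Theta(T^{2/3})$, if $r$ is linear in $A$ but not of this form;*
3. *$\Theta(T)$, if $r$ is not linear in $A$.*

*If $r$ also commutes with relabeling the arms, sublinear regret is possible if and only if*

$$r_A(j,i)=\alpha A_{ji}+\beta\sum_k(A_{jk}-A_{ik})$$

*for constants $\alpha,\beta$. The rate is then $\tilde\Theta(\sqrt T)$ if and only if $\beta=0$.*

The two terms are the two regret notions of [1]. The proof is in Appendix D.

## 7 Discussions

The gap between von Neumann and Borda regret is an instance of a general law. For calibrated analytic notions on at least four arms, the bandit rates are equivalent to IIA, and any violation brings the full Borda rates. Ranking arms by an analytic score, or insisting on a single winner, therefore has an unavoidable statistical cost. Set-valued rules can avoid this cost or pay an intermediate one.

**Future Works.** We have not optimized the dependence on $K$ or removed the need to know $S$ or $V$. For tournament rules with $1<d<\infty$, we determine the stationary rate but leave the dynamic rates open. We also do not know the depth of the Banks set, or the classification of analytic notions on three arms.

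---

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Fix a pair $e$, and sign its outcomes so that their mean is $(A_t)_e$. Take a grid of $T+1$ equally spaced points in $[-\rho,\rho]$. Let $\pi$ be the law of the Markov chain on this grid that starts uniformly and is redrawn uniformly with probability $1/T$ in each round. A path $g$ with $m$ segments has $\log(1/\pi(g))\le Cm\log T$.

In round $t$, give each path $g$ the weight

$$\pi(g)\exp\Big(-\tfrac18\sum_s(g_s-y_s)^2\Big),$$

where $s$ ranges over earlier recorded duels of $e$. Let $(B_t)_e$ be the weighted mean of $g_t$. The forward recursion for the chain computes it in polynomial time.

For $y=\pm1$, the function $x\mapsto\exp(-(x-y)^2/8)$ is concave on $[-1,1]$. So each recorded duel multiplies the total weight by at most $\exp(-((B_t)_e-y_t)^2/8)$. Comparing the final total weight with that of one path gives

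$$\sum_t\Big[((B_t)_e-y_t)^2-(g_t-y_t)^2\Big]\le8\log\frac1{\pi(g)},$$

with the sum over recorded duels of $e$. Given the past, the duel and $z_t$, the summand has expectation $((B_t)_e-(A_t)_e)^2-(g_t-(A_t)_e)^2$.

Choose $g$ with $m$ segments and $|g_t-(A_t)_e|\le\eta+1/T$. Taking expectations and summing over pairs proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Write $r_A=\lambda(A)\tau(A)$, where $\tau(A)$ is skew-symmetric, and let $L$ be a common Lipschitz constant of $\lambda$ and the $\tau_{ab}$. Fix $B$ and $\gamma$. After changing the signs of both factors if necessary, $\delta:=\lambda(B)\ge0$.

We first use the distribution of [11]. The map

$$q\mapsto\arg\max_x\Big\{x^\top\tau(B)q+\gamma^{-1}\sum_j\log x_j\Big\}$$

is a continuous self-map of the simplex, so it has a fixed point $q$. By the optimality conditions, $(\tau(B)q)_j+1/(\gamma q_j)$ does not depend on $j$. Averaging under $q$ and using skew-symmetry shows that its value is $K/\gamma$. For $D=A-B$, the AM–GM and Jensen inequalities give

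$$(\tau(A)q)_j\le\frac K\gamma-\frac1{\gamma q_j}+L\sum_iq_i|D_{ji}|\le\frac K\gamma+\frac{\gamma L^2}4I_{q\otimes q}(A,B). \tag{4}$$

The factor $\lambda$ may change sign, so we add some uniform exploration. Put

$$w=\frac1{2+\gamma\delta},\qquad \mu=(1-w)\,q\otimes q+w\,\mathrm{Unif}([K]^2),\qquad Q=\frac1\gamma+\gamma I_\mu(A,B).$$

Then $I_\mu\ge I_{q\otimes q}/2$, so (4) is at most $CQ$. Also $\gamma w\|D\|^2\le K^2Q$ and $w\delta\le Q$. Since $\|D\|\le1/\gamma+\gamma\|D\|^2$, we get $w\|D\|\le CQ$.

If $\lambda(A)\ge0$, convexity and $\lambda(A)\le\delta+L\|D\|$ give

$$\ell(A,\mu)\le C\max_j(\tau(A)q)_j+Cw(\delta+L\|D\|)\le CQ.$$

If $\lambda(A)<0$, then $|\lambda(A)|+\delta\le L\|D\|$. Therefore

$$\ell(A,\mu)\le C\|D\|=Cw\|D\|(2+\gamma\delta)\le C\big(w\|D\|+\gamma w\|D\|^2\big)\le CQ.\qquad∎$$

### A.3 Proof of Theorem 3.3

For $S$ segments we use Lemma 3.1 with $m=S$ and $\eta=0$. The stationary case is $S=1$. For variation $V$, start a new segment whenever $A_t$ is more than $\eta$ from the first matrix of the current segment. This gives $m\le1+V/\eta$.

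(a) The Lipschitz property gives $\ell(A_t,p_t)\le Cw+C\|A_t-B_t\|$. Each ordered duel is recorded with probability $w/K^2$, so Lemma 3.1 gives

$$\mathbb E\sum_t\|A_t-B_t\|^2\le C\big(m\log T/w+\eta^2T\big).$$

By Cauchy–Schwarz,

$$\mathbb E[\mathrm{DR}_T]\le C\Big(wT+\sqrt{mT\log T/w}+\eta T\Big).$$

Take $w=(S/T)^{1/3}$ for segments and $w=\eta=(V/T)^{1/4}$ for variation.

(b) Summing (2) and applying Lemma 3.1 gives

$$\mathbb E[\mathrm{DR}_T]\le C\big(T/\gamma+\gamma m\log T+\gamma\eta^2T\big).$$

Take $\gamma=\sqrt{T/S}$ for segments and $\gamma=1/\eta=(T/V)^{1/3}$ for variation. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We begin with the usual concatenation argument [28].

**Lemma B.1.** *Let $\alpha\in\{1/2,2/3\}$. Suppose that for each large $n$ there is a family $\mathcal F_n\subset\mathcal M$, of size at most $C$ and diameter at most $Cn^{\alpha-1}$, such that every learner has $\mathbb E[\mathrm{SR}_n]\ge cn^\alpha$ on some member. Then the minimax dynamic regret is $\Omega(S^{1-\alpha}T^\alpha)$ with $S$ segments and $\Omega\big(V^{(1-\alpha)/(2-\alpha)}T^{1/(2-\alpha)}\big)$ with variation $V$.*

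*Proof.* Use $\lfloor T/n\rfloor$ blocks of length $n$, with matrices drawn independently and uniformly from $\mathcal F_n$. Keep the last matrix in any remaining rounds. Conditionally on the past, each block contributes expected regret at least $cn^\alpha/|\mathcal F_n|$. The total is $\Omega(Tn^{\alpha-1})$, and the variation is at most $CTn^{\alpha-2}$. Take $n=\lceil T/S\rceil$ or $n=\lceil(CT/V)^{1/(2-\alpha)}\rceil$. ∎

Now suppose two matrices satisfy $\ell(A^+,p)+\ell(A^-,p)\ge c\epsilon$ for all $p$. Let $\mathbb P^\pm$ be the laws of the $n$-round interaction, let $\bar p=n^{-1}\sum_tp_t$, and let

$$\mathcal R^\pm=\mathbb E^\pm[\mathrm{SR}_n]=n\,\mathbb E^\pm\ell(A^\pm,\bar p).$$

Integrating against the common part of the two laws gives

$$\mathcal R^++\mathcal R^-\ge cn\epsilon\big(1-\mathrm{TV}(\mathbb P^+,\mathbb P^-)\big). \tag{5}$$

The KL divergence between $\pm1$ variables with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$.

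(a) Take $A^+=A^{\epsilon\mathbf 1_1}$ and $A^-=A^{\epsilon\mathbf 1_2}$. Then $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le Cn\epsilon^2$. If $\epsilon$ is a small multiple of $n^{-1/2}$, Pinsker's inequality and (5) give regret $\Omega(\sqrt n)$ on one of the two matrices.

(b) Take the matrices in (3), with $\epsilon=n^{-1/3}$. They differ only on $e$, which is dueled in round $t$ with probability at most $2p_t(k)$. Hence

$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le C\epsilon^2n\,\mathbb E^+\bar p_k\le C\epsilon^2\mathcal R^+ .$$

Either $\mathcal R^+\ge c\epsilon^{-2}$, or the total variation distance is at most $1/2$ and (5) gives $\mathcal R^++\mathcal R^-\ge cn\epsilon$. Both alternatives give regret $\Omega(n^{2/3})$.

Lemma B.1 completes both parts. ∎

### B.2 Proof of Lemma 4.2

**Step 1: Two-way ties.** Consider arms $1,2$, and put $F(A)=r_A(1,2)$ and $u=\frac\rho2(\mathbf 1_1+\mathbf 1_2)$. Calibration and skew-symmetry give three facts:

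- $F(A^u)=0$, because both arms maximize $u$.
- $\nabla F(A^u)\ne0$, because $F(A^{u+x\mathbf 1_1})\ge cx$ for small $x>0$.
- Near $A^u$, we have $r_A(1,k),r_A(2,k)\ge c$ for all $k\ge3$.

Let $A_0$ be a zero of $F$ near $A^u$, and suppose $\partial_eF(A_0)\ne0$ for some $e\ne\{1,2\}$. Then $F(A^+)$ and $F(A^-)$ have opposite signs and magnitude at least $c\epsilon$. At the matrix where $F>0$, benchmark $1$ gives

$$\ell\ge c\epsilon p_2+c(1-p_1-p_2).$$

At the other matrix, benchmark $2$ gives $\ell\ge c\epsilon p_1+c(1-p_1-p_2)$. Since $e$ contains an arm $k\ge3$, this is a costly pivot, contrary to assumption.

So near $A^u$, the gradient of $F$ is a nonzero multiple of $E_{\{1,2\}}$ at every zero of $F$. By the implicit function theorem, the zero set is locally a graph expressing $A_{12}$ as a function of the other coordinates. This function has zero gradient, so the graph lies in $\{A_{12}=0\}$.

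Thus $F$ vanishes on an open part of that hyperplane, and by analyticity on all of it within $\mathcal M$. Hence $F=A_{12}h_{\{1,2\}}$ with $h_{\{1,2\}}$ analytic. The same holds for every pair. Calibration and continuity give

$$h_{\{a,k\}}(A^{x\mathbf 1_a})\ge c\qquad\text{for }a\ne k,\ 0\le x\le\rho. \tag{6}$$

Taking $x=0$ proves (a). Let $U\subset\mathcal M$ be an open cube around $0$ on which every $h_e$ is positive.

**Step 2: Three-cycles.** Let $X=\{1,2,3\}$. Let $O\subset U$ be the nonempty open set where $A_{12},A_{23},A_{31}>0$ and $A_{ik}>0$ for all $i\in X$, $k\notin X$. For $A\in O$, define

$$v=\big(r_A(2,3),\,r_A(3,1),\,r_A(1,2)\big),\qquad q(A)=v/\|v\|_1 .$$

All entries of $v$ are positive. We extend $q$ by zeros outside $X$. The restriction $M$ of $r_A$ to $X\times X$ acts as a cross product, $Mx=x\times v$. In particular $q^\top M=0$.

We claim that, with constants locally uniform in $A\in O$,

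$$\ell(A,p)\ge c\sum_{k\notin X}p_k,\qquad \ell(A,p)\ge c\,\|p-q(A)\|_1 . \tag{7}$$

Write $\ell=\ell(A,p)$. The first inequality follows from

$$\ell\ge q^\top r_Ap=\sum_{k\notin X}p_k\sum_{i\in X}q_i\,r_A(i,k).$$

For the second, let $p_X$ be the restriction of $p$ to $X$. Each coordinate of $Mp_X$ is at most $\ell$, since $r_A(i,k)>0$ for $i\in X$, $k\notin X$. The $q$-weighted average of these coordinates is zero, so $\|p_X\times v\|_2\le C\ell$. Therefore $p_X=sq+O(\ell)$ for some scalar $s$. Summing coordinates and using the first inequality gives $s=1+O(\ell)$. This proves (7).

If $\partial_eq(A_0)\ne0$ for some $A_0\in O$ and $e\not\subseteq X$, then $\|q(A^+)-q(A^-)\|_1\ge c\epsilon$. By (7), $(A_0,e)$ would be a costly pivot. So on $O$, the ratios of the entries of $v$ have zero derivative in every such direction $e$.

By analyticity this identity extends to $U$, and the argument applies to every triple $X$. We conclude that on $U$,

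$$\partial_e\log h_f=\partial_e\log h_g\qquad\text{whenever some triple contains }f\text{ and }g\text{ but not }e. \tag{8}$$

**Step 3: Separation of variables.** Let $K\ge4$ and fix $e=\{a,b\}$. Any two pairs inside $[K]\setminus\{a\}$ are connected by a chain of triples inside that set. By (8), they have the same value of $\partial_e\log h_f$. The same holds inside $[K]\setminus\{b\}$.

Since $K\ge4$, these two sets share a pair. Every pair other than $e$ lies in one of them. Hence

$$\omega_e:=\partial_e\log h_f$$

is the same function on $U$ for all $f\ne e$.

Define $\psi_f=\partial_f\log h_f-\omega_f$. Then $\psi_f=\partial_f\log(h_f/h_g)$ for every $g\ne f$. Given $e\ne f$, choose $g\notin\{e,f\}$. Since $\partial_e\log(h_f/h_g)=0$, we get $\partial_e\psi_f=0$. Thus $\psi_f$ is a function of $A_f$ alone.

Let $\phi_f$ be its antiderivative with $\phi_f(0)=\log h_f(0)$. The function $\log h_f(A)-\phi_f(A_f)$ vanishes at $0$ and has gradient $(\omega_e)_e$. It is therefore the same function on $U$ for every $f$.

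**Step 4: Extension to the whole cube.** Let $f=\{a,b\}$ with $a<b$, and let $k\notin f$. For $x$ near zero,

$$\psi_f(x)=\Big(\partial_f\log\frac{h_f}{h_{\{a,k\}}}\Big)(A^{x\mathbf 1_a})=\Big(\partial_f\log\frac{h_f}{h_{\{b,k\}}}\Big)(A^{-x\mathbf 1_b}).$$

By (6), the first expression is analytic near $[0,\rho]$ and the second is analytic near $[-\rho,0]$. So $\psi_f$ and $\phi_f$ extend analytically to a neighborhood of $[-\rho,\rho]$.

The analytic function $\lambda(A)=h_f(A)\exp(-\phi_f(A_f))$ is independent of $f$ on $U$, and hence on $\mathcal M$. Setting $\tau_f(x)=x\exp(\phi_f(x))$ gives (1). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

By Theorem 3.3(a) and Lemma 4.1(b), it suffices to find a costly pivot. Suppose there is none, and let $N=\binom K2$.

We use semialgebraic stratification [27, Section 9.1]. The interior of $\mathcal M$ has a finite partition into connected smooth submanifolds, called strata, on each of which the rule is constant. Within the interior of $\mathcal M$, the closure of a stratum consists of that stratum and strata of smaller dimension.

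**Step 1: Boundaries are parallel to the axes.** A point on an $(N-1)$-dimensional stratum has a neighborhood that this stratum cuts into two sides, each inside an open stratum. Call it an *$\{i,j\}$-wall point* if the two sides have distinct winners $i$ and $j$. Near such a point $A_0$, the sets $R_i$ and $R_j$ are the two closed sides, and all other arms have gap at least $c$.

Suppose $E_e$ is transversal to the stratum at $A_0$ for some $e\ne\{i,j\}$. Then $A^+$ and $A^-$ lie on opposite sides, at distance at least $c\epsilon$ from the stratum. So every arm has gap at least $c\epsilon$ at one of them. The pair $e$ also contains an arm outside $\{i,j\}$, whose gap is at least $c$. This is a costly pivot.

Hence every $E_e$ with $e\ne\{i,j\}$ is tangent at every $\{i,j\}$-wall point. These points form a relatively open subset of their strata, on which $A_{ij}$ is locally constant. They therefore lie in countably many hyperplanes $\{A_{ij}=\text{const}\}$.

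**Step 2: Each region depends on one row.** Let $\chi_k$ be the indicator of $R_k$, and let $e$ be a pair not containing $k$. Almost every line parallel to $E_e$ avoids all strata of dimension at most $N-2$. Almost every such line also avoids the hyperplanes containing the wall points that involve $k$. Along these lines $\chi_k$ is locally constant, and hence constant.

So under the uniform measure on $\mathcal M$, the function $\chi_k$ depends almost surely only on $(A_f)_{f\ni k}$. Also $\sum_k\chi_k=1$ almost surely.

**Step 3: At most two arms can win.** Write $\chi_k=\sum_J\chi_{k,J}$ for the Hoeffding decomposition with respect to the independent coordinates $A_f$. The component $\chi_{k,J}$ vanishes unless every pair in $J$ contains $k$.

For nonempty $J$ we have $\sum_k\chi_{k,J}=0$. If $|J|\ge2$, at most one arm belongs to all pairs in $J$, so every $\chi_{k,J}$ vanishes. Thus $\chi_k$ is a sum of functions of single coordinates.

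A sum of two independent nonconstant random variables has at least three points in its support. Since $\chi_k\in\{0,1\}$, it depends on at most one coordinate, and that pair contains $k$.

Now suppose three regions are nonempty. They have positive measure and are disjoint up to null sets, so no two of them are independent. All three indicators must therefore depend on the same pair. That pair would contain three arms, a contradiction. ∎

### C.2 Proof of Theorem 5.2

**Part (a).** We construct a sampler. Fix $B$ and $\gamma$. Call a stage *quiet* if no pair is lost in it, and let Nature play as follows.

- In stage 1, and after a stage that is not quiet, it settles nothing.
- After a quiet stage, it settles an open pair maximizing $|B_e|$, oriented as in $B$ (arbitrarily if $B_e=0$).
- It stops after a quiet stage with no open pairs.

This play terminates. For a quiet stage $m$, let $\xi_m$ be the largest $|B_e|$ among open pairs, or $0$ if there are none. Define

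$$g_i=\min\{\xi_m: m\text{ is quiet and }i\in X_m\},\qquad g_e=\max_{i\in e}g_i,$$

with $g_i=1$ if the set is empty. Infinite depth makes the last $X_m$ nonempty, so $g_{i^*}=0$ for some $i^*$. A pair that is open in a quiet stage $m$ lies in $X_m$, so it has $g_e\le\xi_m$. In particular, every settled pair has $g_e\le|B_e|$.

Given $A$, put $D=A-B$ and $\theta=\max\{|D_e|:|D_e|\ge g_e\}$, with $\theta=0$ if the set is empty. We claim that

$$\mathrm{gap}_i(A)\le2g_i+\theta\qquad\text{for all }i. \tag{9}$$

Gaps are at most one, so it suffices to bound $\mathrm{gap}_i(A)$ by $2\xi_m+\theta$ whenever $m$ is quiet and $i\in X_m$. In the state of stage $m$, set two kinds of entries of $A$ to zero.

- The open pairs. These have $|A_e|\le\xi_m+\max(g_e,\theta)\le2\xi_m+\theta$.
- The settled pairs whose sign in $A$ opposes Nature's orientation. These have $|D_e|=|A_e|+|B_e|\ge g_e$, so $|A_e|\le\theta$.

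Orient the lost pairs consistently with $A$. Viability of $i$ shows that the modified matrix lies in $R_i$, which proves (9).

Give each pair the probability $\mu(e)=1/(K^2(1+\gamma g_e))$, and put the remaining mass on $(i^*,i^*)$. By (9), $\ell(A,\mu)\le\theta+1/\gamma$. If $\theta>0$ is attained at $e$, then $g_e\le\theta$. Using $\theta\le1/\gamma+\gamma\theta^2$, we get

$$\theta=K^2\mu(e)\,\theta(1+\gamma g_e)\le K^2\mu(e)\big(1/\gamma+2\gamma\theta^2\big)\le1/\gamma+2K^2\gamma I_\mu(A,B).$$

This proves (2), and Theorem 3.3(b) applies.

For a Condorcet consistent rule, $\mathrm{gap}_i(A^{\epsilon\mathbf 1_j})\ge\epsilon$ whenever $i\ne j$. Lemma 4.1(a) then gives the matching lower bounds.

**Part (b), upper bound.** Put

$$H=T^{1/(2-2^{-d})},\qquad x_m=H^{-(1-2^{-m})}\quad(0\le m\le d).$$

Then $x_0=1$, $x_{m-1}/x_m^2=H$ and $Tx_d=H$.

The learner plays Nature's role for $d$ stages, or until time runs out. In stage $m$ it duels each open pair $\lceil4x_m^{-2}\log T\rceil$ times. It settles a pair according to its empirical sign if the empirical mean exceeds $x_m$ in absolute value. By the definition of depth, $X_d$ is nonempty. After stage $d$ the learner duels one arm of $X_d$ against itself.

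By Hoeffding's inequality, with probability $1-O(1/T)$ all stage-$m$ estimates have error at most $x_m$, for every $m$. On this event all settled orientations are correct, and pairs still open when $X_m$ is computed have $|A_e|\le2x_m$. Setting those entries to zero shows that every arm in $X_m$ has gap at most $2x_m$.

All pairs dueled in stage $m+1$ lie inside $X_m$. The expected regret is therefore at most

$$C\sum_{m=1}^d\frac{x_{m-1}}{x_m^2}\log T+2Tx_d+C=O(H\log T).$$

**Part (b), lower bound.** Fix a play of Nature with $X_{d+1}=\emptyset$. Let $F_m$ be the set of pairs lost in stage $m$. For each choice of signs $\sigma$ on $F_1\cup\dots\cup F_d$, define $A^\sigma$ as follows.

- Settled pairs have magnitude $\rho/2$ and Nature's orientation.
- A pair $e\in F_m$, $m\le d$, has value $\sigma_e\rho x_m/2$.
- All other entries are zero.

Suppose $i\notin X_m$, where $1\le m\le d+1$. By the definition of viability, some orientation of $F_1\cup\dots\cup F_{m-1}$, together with the settled pairs, prevents $i$ from winning. All these entries have magnitude at least $\rho x_{m-1}/2$. Hence

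$$\mathrm{gap}_i(A^\sigma)\ge\rho x_{m-1}/2\qquad\text{for every }\sigma\text{ extending that orientation.} \tag{10}$$

Assume, for a contradiction, that along a sequence of horizons some learners have expected regret $o(H)$ on every $A^\sigma$. Let $\mathbb P_\sigma$ be the law of the interaction. We show by induction on $m$ that flipping one sign in $F_m$ changes $\mathbb P_\sigma$ by $o(1)$ in total variation.

Let $e\in F_m$, and let $N_e$ count its duels. It has an endpoint $i\notin X_m$. Given $\sigma$, modify it on $F_1\cup\dots\cup F_{m-1}$ to obtain $\sigma'$ satisfying (10). The regret assumption gives

$$\mathbb E_{\sigma'}N_e=o(H/x_{m-1})=o(x_m^{-2}).$$

By Markov's inequality and the induction hypothesis, $\mathbb P_\sigma(N_e>\delta x_m^{-2})=o(1)$ for each fixed $\delta>0$.

Now compare $\sigma$ with its flip at $e$. By Pinsker's inequality, the first $\lfloor\delta x_m^{-2}\rfloor$ outcomes of $e$ can be coupled to agree except with probability $C\sqrt\delta$. Share all other randomness. The two interactions then differ with probability at most $C\sqrt\delta+o(1)$. Letting $\delta\to0$ completes the induction.

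Thus all the laws $\mathbb P_\sigma$ are within $o(1)$ of one another. Since $X_{d+1}$ is empty, (10) gives, for each arm, an instance on which it appears in $o(H/x_d)=o(T)$ rounds in expectation. Under any single $\mathbb P_\sigma$, every arm therefore appears in $o(T)$ rounds in probability. This is impossible, so the minimax regret over the family is $\Omega(H)$.

When $d=1$, the family has bounded size and diameter at most $\rho T^{-1/3}$. Lemma B.1 and Theorem 3.3(a) show that the notion is hard.

**Part (c).** Let $f_m=\{2m-1,2m\}$ for $1\le m\le d+1$, and define

$$W(G)=\{\,i+2: i\text{ is the winner of the pair }f_m\text{ in }G\text{ for some }m\le d\,\}.$$

If Nature ever settles one of $f_1,\dots,f_d$, some arm stays viable forever. Otherwise, by induction, $X_m=f_{m+1}\cup\dots\cup f_{d+1}$, and $f_m$ is lost in stage $m$ for $m\le d$. The first empty set is $X_{d+1}$. ∎

### C.3 Proof of Corollary 5.3

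We use three standard facts [26]. All four rules in the first sentence are Condorcet consistent. The uncovered set contains the bipartisan set. The top cycle, minimal covering set and bipartisan set have the *strong superset property*: deleting a non-winning arm leaves the winning set unchanged.

For a rule with this property, we show by induction that the winning set never depends on the orientations of lost pairs, among tournaments extending the settled pairs. Suppose this holds when $X_m$ is computed. Then $X_m$ is the set of arms that win in some extension, so it is nonempty.

A newly lost pair contains an arm $k$ that wins in no extension. Two extensions differing only on this pair coincide after deleting $k$, so they have the same winners. This completes the induction. The depth is therefore infinite, and the three rules are easy.

The uncovered set has gaps no larger than those of the bipartisan set, so it inherits the upper bounds. Lemma 4.1(a) gives the lower bounds.

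For the Copeland set, which selects the arms with the most wins, Nature settles every pair except $\{1,3\}$ and $\{2,3\}$ in stage 1.

- Arm $1$ beats $2,5,\dots,K$ and loses to $4$.
- Arm $2$ beats $4,\dots,K$.
- Arms $3,\dots,K$ form a near-regular tournament, in which each has at most $\lceil(K-3)/2\rceil$ wins.

Arms $1$ and $2$ each have $K-3$ settled wins. For $K\ge9$, every other arm has at most $\lceil(K-3)/2\rceil+2<K-3$ wins in any extension. So $X_1=\{1,2\}$, and both open pairs are lost. Their orientations can make either arm the sole winner. Hence $X_2$ is empty and the depth is one. ∎

## D Proof of Theorem 6.1

**Sublinear regret forces linearity.** Suppose that, along a sequence of horizons, some learners have worst-case expected regret $o(T)$. Fix an arm $i$ and $\epsilon\in(0,\rho]$. Run these learners on the constant matrix $\bar A=A^{\epsilon\mathbf 1_i}$. Passing to a subsequence, $\mathbb E[T^{-1}\sum_tp_t]$ converges to some $p$.

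Let $\nu$ be any finitely supported distribution on $\mathcal M$ with mean $\bar A$. If the $A_t$ are drawn independently from $\nu$, the observations have the same law as under $\bar A$, and $A_t$ is independent of $p_t$. The regret guarantee therefore gives

$$\sum_k p_k\,\mathbb E_\nu r_A(j,k)\le0\qquad\text{for all }j.$$

Take $\nu$ to be the point mass at $\bar A$ and $j=i$. Calibration forces $p=\mathbf 1_i$. Consequently $\mathbb E_\nu r_A(j,i)\le0$ for all $j$ and all such $\nu$.

Now let $\nu$ have mean zero. Mix it with a point mass of weight $\theta$ at $A^{\rho\mathbf 1_i}$, so that the mixture has mean $A^{\theta\rho\mathbf 1_i}$. Apply the last inequality and let $\theta\to0$. This gives $\mathbb E_\nu r_A(j,i)\le0$. Exchanging $i$ and $j$ shows that $F(A):=r_A(j,i)$ satisfies $\mathbb E_\nu F=0$ for every finitely supported $\nu$ of mean zero.

In particular, $F$ is odd. Any linear relation $\sum_sc_sA^{(s)}=0$ among points of $\mathcal M$ becomes a mean-zero distribution after absorbing signs and normalizing. It therefore implies $\sum_sc_sF(A^{(s)})=0$. Applying this to $A=\sum_e(A_e/\rho)(\rho E_e)$ shows that $F$ is linear. This proves case 3.

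**Case 1.** Theorem 3.3 of [1] states that, on any preference sequence, DEX3.P has realized static regret $O(\sqrt{KT}\log(K/\delta))$ for the notion $r_A=A$, with probability at least $1-2\delta$.

When pair $e$ is dueled, pass the true outcome to this algorithm with probability $c_e/\max_fc_f$, and a fair coin otherwise. The algorithm then faces the matrices $r_{A_t}/\max_fc_f$. Taking $\delta=1/T$ gives expected regret $\tilde O(\sqrt T)$. Lemma 4.1(a) gives the lower bound.

**Case 2.** If a linear calibrated notion has no costly pivot, Lemma 4.2(a) shows that $r_A(j,i)$ vanishes whenever $A_{ji}=0$. It is then in case 1. So every notion in case 2 has a costly pivot, and its regret is $\Omega(T^{2/3})$.

For the upper bound, let $w=T^{-1/3}$ and $\kappa=T^{-2/3}$. With probability $w$, duel uniformly and set $z_t=1$. Otherwise set $z_t=0$ and draw both arms from $q_t\propto\exp(\kappa\sum_{s<t}g_s)$. Here, extending $r$ linearly,

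$$\hat A_t=\frac{K^2z_ty_t}{2w}\big(\mathbf 1_{a_t}\mathbf 1_{b_t}^\top-\mathbf 1_{b_t}\mathbf 1_{a_t}^\top\big),\qquad g_t=r_{\hat A_t}q_t .$$

The conditional mean of $g_t$ is $r_{A_t}q_t$, and $\mathbb E\|g_t\|_\infty^2\le C/w$. Skew-symmetry gives $q_t^\top g_t=0$. The exponential-weights bound, through Hoeffding's lemma, is then

$$\max_j\sum_tg_t(j)\le\frac{\log K}\kappa+\frac\kappa2\sum_t\|g_t\|_\infty^2 .$$

Each coordinate of the martingale $\sum_t(g_t-r_{A_t}q_t)$ has variance at most $CT/w$. Adding the cost of exploration,

$$\mathbb E[\mathrm{SR}_T]\le C\Big(wT+1/\kappa+\kappa T/w+\sqrt{T/w}\Big)=O(T^{2/3}).$$

**Symmetric notions.** Let $r$ be linear and commute with relabeling. Exchanging two arms $k,l\ge3$ shows that the coefficient of $A_{kl}$ in $r_A(1,2)$ is zero. It also shows that the coefficients of $A_{1k}$ and of $A_{2k}$ do not depend on $k\ge3$.

Exchanging arms $1$ and $2$ and using skew-symmetry shows that these two coefficients are opposite. This gives the stated form, which belongs to case 1 exactly when $\beta=0$. ∎
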